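# THE WEIGHT-TO-SOLUTION MAP OF A WEIGHTED TOTAL VARIATION MODEL WITHOUT LAPLACIAN SMOOTHING: DIFFERENTIABILITY AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized predual of the weighted total variation model is considered in two dimensions, without the vector Laplacian that Hintermüller and Rautenberg need in order to differentiate its solution with respect to the weight. The solution map is shown to remain differentiable if the $L^2$-parameter $\gamma$ is positive. On rectangles, the critical Hölder exponent of the derivative on the non-negative weights in $L^r$, $2\le r<\infty$, is determined. For the restored image and large $r$ it is $2/(\sqrt{1+1/(\gamma\epsilon)}-1)$, capped at one, where $\epsilon$ is the penalty parameter. A laminate construction shows that every larger exponent fails near every weight, for every non-trivial datum and on every bounded Lipschitz domain. For $\gamma=0$, an example shows that even Gâteaux differentiability can fail at a constant weight.

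**Key words.** Weighted total variation, Fenchel predual, bilevel optimization, differential stability, higher integrability, staircase laminates.

**AMS subject classifications.** 94A08, 49K40, 49J50, 35B27, 30C62

## 1. Introduction.

Variational image restoration balances fidelity to the data against a regularizer. If the balance varies over the image domain $\Omega$, then a whole function $\alpha$ has to be selected. Methods that select it by optimization depend on how smoothly the reconstruction reacts to $\alpha$.

Hintermüller and Rautenberg [12] study this selection for the anisotropic model

$$\text{(P)}\qquad \text{minimize}\quad \frac12\int_\Omega|Ku-f|^2\,\mathrm dx+\int_\Omega\alpha|\mathcal Du|\quad\text{over }u\in BV(\Omega),$$

where $f\in L^2(\Omega)$, $K\in\mathscr L(L^2(\Omega))$, and $B=K^*K$ is invertible. Its predual is posed over the fields $\mathbf p\in H_0(\operatorname{div})$ with $|\mathbf p|_\infty\le\alpha$. In their bilevel scheme the predual is replaced by

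$$(\tilde{\mathrm D})\qquad\text{minimize}\quad\frac\beta2|\nabla\mathbf p|_{L^2}^2+\frac\gamma2|\mathbf p|_{L^2}^2+\frac12|\operatorname{div}\mathbf p+K^*f|_B^2+\frac1\epsilon\mathcal P_\delta(\mathbf p,\alpha),$$

a variant of the regularization in [11]. Here $|v|_B^2=(v,B^{-1}v)$, the parameters $\epsilon,\delta$ are positive, and $\mathcal P_\delta$ is a penalty with a $C^2$ integrand, recalled in section 2. The image is recovered from $Bu=\operatorname{div}\mathbf p+K^*f$.

For $\beta>0$, the solution map $\alpha\mapsto\mathbf p(\alpha)$ is differentiable on $L^r(\Omega)$, $r>2$, by [12, Theorem 5.2]. The case $\beta=0$ is left open there, because elements of $H_0(\operatorname{div})$ need not be integrable to any power above two. We determine how much of the theorem survives for $\beta=0$ in the plane. For $\gamma>0$ and $2\le r<\infty$ put

$$\kappa:=\sqrt{1+\frac1{\gamma\epsilon}},\qquad r_*:=\frac{2\kappa}{\kappa-1},\qquad m:=\min(r,r_*),$$

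$$\theta_1:=\frac m2-1,\qquad \theta_2:=m\Big(1-\frac1{r_*}\Big)-1.\tag{1.1}$$

For $r\ge r_*$ these numbers are $\theta_1=1/(\kappa-1)$ and $\theta_2=2/(\kappa-1)$. With $L^r_+$ denoting the cone of non-negative functions in $L^r(\Omega)$, the results are as follows.

1. If $\gamma>0$, then $\mathbf p(\cdot)$ is Gâteaux differentiable on $L^2(\Omega)$. For $r>2$ its derivative is Hölder continuous on $L^r_+$ with some exponent. This holds on every bounded Lipschitz domain (Theorems 3.1 and 3.2).
2. On a rectangle, $\mathbf p'$ admits every Hölder exponent $\theta\in(0,1]$ below $\theta_1$, and $\operatorname{div}\mathbf p'$ admits every such exponent below $\theta_2$ (Theorem 3.2).
3. Exponents above $\theta_1$, respectively $\theta_2$, fail on every non-empty relatively open subset of $L^r_+$. This holds for every bounded Lipschitz domain and all $K$ and $f$, unless $K^*f$ is a multiple of $B1$ (Theorem 4.1).
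4. If $\gamma=0$, then $\operatorname{div}\mathbf p$ is still Lipschitz continuous in the weight, but it need not be Gâteaux differentiable (Theorem 5.1).

For example, take a rectangle, a non-trivial datum and $3\le r<\infty$. The derivative of the restored image is then globally Lipschitz on $L^r_+$ if $\gamma\epsilon>1/8$, and nowhere locally Lipschitz if $0<\gamma\epsilon<1/8$. For $\beta>0$ it is always Lipschitz (Remark 3.1).

As for earlier work, closing a norm gap by the higher integrability theorem of Gröger [9] is an established technique in optimal control; see, e.g., [10]. Differentiability with respect to fidelity weights in a smoothed primal model is studied in [6], and the unsmoothed discrete model in [7]. A related norm gap in Newton methods for total variation is discussed in [4]. The mechanism behind the fourth result, a contribution of null sets to second derivatives of non-smooth convex functionals, is known for variational inequalities of the second kind; see [5].

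The number $r_*$ is the critical integrability exponent of planar linear elliptic equations [1, 3, 13]. Its optimality for those equations was proposed by Milton [14] and proved with staircase laminates by Faraco [8] and by Astala, Faraco and Székelyhidi [2]. We borrow their alternation of series and parallel layers. Their theorems do not give the third result, because the coefficients of our linearized problem cannot be prescribed: they are produced by the nonlinear solution. The new step is a single microstructure that carries two nonlinear solutions and a linearized one, and that can be inserted near an arbitrary weight.

Section 2 collects notation and linear estimates. Section 3 contains the positive results and section 4 the matching construction. Section 5 treats $\gamma=0$.

## 2. Notations and preliminaries.

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, rectangles are parallel to the axes, and $\beta=0$ unless stated otherwise. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $|\cdot|_X$ for the norm of $X$. The space $H_0(\operatorname{div})$ consists of the $L^2$ fields with divergence in $L^2$ and zero normal trace. Let

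$$\pi(t):=\begin{cases}0,&t\le0,\\ t^2/(2\delta),&0<t<\delta,\\ t-\delta/2,&t\ge\delta,\end{cases}\qquad P(t,a):=\pi(t-a)-\pi(-t-a).$$

The penalty is $\mathcal P_\delta(\mathbf p,\alpha)=\sum_i\int_\Omega (G(p_i-\alpha)+G(-p_i-\alpha))\,\mathrm dx$, where $G'=\pi$ and $G(0)=0$. Scalar functions act on vectors componentwise. With $u=B^{-1}(\operatorname{div}\mathbf p+K^*f)$, the Euler–Lagrange equation of $(\tilde{\mathrm D})$ in $H_0(\operatorname{div})$ is equivalent to

$$u\in H^1(\Omega),\qquad\nabla u=\gamma\mathbf p+\epsilon^{-1}P(\mathbf p,\alpha).\tag{2.1}$$

In sections 2–4 we assume $\gamma>0$. By strong convexity there is then a unique solution $\mathbf p(\alpha)$ for each $\alpha\in L^2(\Omega)$, of either sign. Put

$$\Phi(t,a):=t+(\kappa^2-1)P(t,a).$$

The partial derivatives $\Phi_t,\Phi_a$ are bounded and Lipschitz. We have $1\le\Phi_t\le2\kappa^2$ in general, and $1\le\Phi_t\le\kappa^2$ if $a\ge0$. Define the affine space

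$$\mathcal Z_f:=\{(\mathbf p,\mathbf g):\ \mathbf p\in H_0(\operatorname{div}),\ u=B^{-1}(\operatorname{div}\mathbf p+K^*f)\in H^1(\Omega),\ \gamma\mathbf g=\nabla u\}.$$

The solution corresponds to the unique element $z(\alpha)\in\mathcal Z_f$ that satisfies the pointwise law $\mathbf g=\Phi(\mathbf p,\alpha)$. For $(\mathbf s,\mathbf h)$ in the linear space $\mathcal Z_0$, integration by parts gives

$$|\operatorname{div}\mathbf s|_B^2=-\gamma(\mathbf s,\mathbf h).\tag{2.2}$$

Let $\rho=\operatorname{diag}(\rho_1,\rho_2)$ be measurable with $1\le\rho_i\le2\kappa^2$, and let $\mathbf e\in L^2(\Omega)^2$, $\varphi\in L^2(\Omega)$. Consider the system

$$\nabla w=\gamma(\rho\mathbf s+\mathbf e),\qquad\operatorname{div}\mathbf s=Bw+\varphi.\tag{2.3}$$

After eliminating $\mathbf s$, the Lax–Milgram lemma yields a unique solution $(\mathbf s,w)\in H_0(\operatorname{div})\times H^1(\Omega)$, and

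$$|\mathbf s|_{H_0(\operatorname{div})}+|w|_{H^1}\le C(|\mathbf e|_{L^2}+|\varphi|_{L^2})\tag{2.4}$$

with $C$ independent of $\rho$. Taking for $\rho$ the difference quotients of $\Phi(\cdot,\alpha)$, we obtain, uniformly in $\alpha$,

$$|z-z(\alpha)|_{L^2}\le C|\mathbf g-\Phi(\mathbf p,\alpha)|_{L^2}\qquad\text{for all }z=(\mathbf p,\mathbf g)\in\mathcal Z_f.\tag{2.5}$$

We use two published results.

**(G)** [9]. Given $\Omega$ and ellipticity bounds, there is $q_0>2$ with the following property. For $2\le q\le q_0$, the Neumann operator $w\mapsto-\operatorname{div}(A\nabla w)+w$ is an isomorphism from $W^{1,q}(\Omega)$ onto $W^{1,q'}(\Omega)^*$, uniformly over all measurable symmetric $A$ obeying these bounds.

**(AIS)** [3]. Let $S$ be the Beurling transform, $|\mu|\le k<1$ and $1+k<q<1+1/k$. Then $|v|_{L^q(\mathbb C)}\le C(k,q)|(I-\mu S)v|_{L^q(\mathbb C)}$ for all $v\in L^q(\mathbb C)$.

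Taking $v=\bar\partial F$ and choosing $\mu$ optimally at each point, (AIS) gives

$$|DF|_{L^q}\le C(k,q)\,\big|(|\bar\partial F|-k|\partial F|)^+\big|_{L^q}\tag{2.6}$$

for compactly supported $F\in W^{1,q}(\mathbb C)$.

**Lemma 2.1.** *There is $q_\Omega\in(2,\infty)$ such that, for $2\le q<q_\Omega$ and $1\le\rho_i\le\kappa^2$, the solution of (2.3) satisfies*

$$|\mathbf s|_{L^q}\le C(|\mathbf e|_{L^q}+|\varphi|_{L^2}),\tag{2.7}$$

$$|\operatorname{div}\mathbf s|_{L^2}\le C|\mathbf e|_{L^{q'}}\quad\text{if }\varphi=0,\tag{2.8}$$

*with $C$ independent of $\rho$. On a rectangle one may take $q_\Omega=r_*$.*

*Proof.* In two dimensions $L^2\hookrightarrow(W^{1,q'})^*$. Hence (2.7) follows for $q$ near two from (2.4) and (G) with $A=(\gamma\rho)^{-1}$.

Let $\Omega$ be a rectangle and $2\le q<r_*$. By (2.4) and Fatou's lemma we may assume that $\rho$ and $\mathbf e$ are smooth, with $\rho=I$ and $\mathbf e=0$ near $\partial\Omega$. Then $w\in H^2(\Omega)$ by reflection. Write $\mathbf s=\mathbf s_0+(\partial_2\psi,-\partial_1\psi)$, where $\psi\in H^1_0(\Omega)$ and $\mathbf s_0$ is the gradient of the Neumann potential of $\operatorname{div}\mathbf s$. We have $|\mathbf s_0|_{H^1}\le C|\operatorname{div}\mathbf s|_{L^2}$. The function $F:=w/\gamma+i\kappa\psi$ lies in $W^{1,q}$ and satisfies

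$$2|\bar\partial F|=|(\rho-\kappa)\mathbf s+\mathbf e+\kappa\mathbf s_0|,\qquad 2|\partial F|=|(\rho+\kappa)\mathbf s+\mathbf e-\kappa\mathbf s_0|.$$

With $k=(\kappa-1)/(\kappa+1)$ we have $|\rho_i-\kappa|\le k(\rho_i+\kappa)$, and therefore

$$|\bar\partial F|\le k|\partial F|+C(|\mathbf e|+|\mathbf s_0|).$$

This inequality persists when $w$ is reflected evenly and $\psi$ oddly across the sides. Since $1+1/k=r_*$, we may apply (2.6) to $F$ times a cut-off function equal to one on $\Omega$. The additional term is bounded by $C|F|_{L^q(\Omega)}\le C|F|_{H^1(\Omega)}$, which (2.4) controls. This proves (2.7).

For (2.8), let $(\tilde{\mathbf s},\tilde w)$ solve (2.3) with data $(0,\tilde\varphi)$. Then

$$\gamma(\mathbf e,\tilde{\mathbf s})=(\nabla w,\tilde{\mathbf s})-(\mathbf s,\nabla\tilde w)=-(w,\tilde\varphi).$$

Applying (2.7) to $\tilde{\mathbf s}$ gives $|w|_{L^2}\le C|\mathbf e|_{L^{q'}}$. ∎

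## 3. Differentiability of the solution map.

**Theorem 3.1.** *Let $\gamma>0$. The map $\mathbf p:L^2(\Omega)\to H_0(\operatorname{div})$ is Lipschitz continuous and Gâteaux differentiable. One has $\mathbf p'(\alpha)\omega=\mathbf s$, where $(\mathbf s,\mathbf h)\in\mathcal Z_0$ is the unique solution of*

$$\mathbf h=\Phi_t(\mathbf p(\alpha),\alpha)\,\mathbf s+\Phi_a(\mathbf p(\alpha),\alpha)\,\omega.\tag{3.1}$$

*Proof.* Lipschitz continuity follows from (2.5) and (2.2). By (2.4), equation (3.1) defines a bounded linear map $\omega\mapsto(\mathbf s,\mathbf h)$. By dominated convergence, the element $z(\alpha)+t(\mathbf s,\mathbf h)$ of $\mathcal Z_f$ satisfies the pointwise law for $\alpha+t\omega$ up to $o(t)$ in $L^2$. Now apply (2.5) and (2.2) again. ∎

Equation (3.1) is the linearized equation [12, (5.9)] with $\beta=0$.

**Theorem 3.2.** *Let $\gamma>0$, $2\le r<\infty$, $0<\theta\le1$ and $m_\Omega:=\min(r,q_\Omega)$.*

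(i) *If $\theta<m_\Omega/2-1$, then $\mathbf p':L^r_+\to\mathscr L(L^r,H_0(\operatorname{div}))$ is globally $\theta$-Hölder continuous.*

(ii) *If $\theta<m_\Omega(1-1/q_\Omega)-1$, then $\operatorname{div}\mathbf p':L^r_+\to\mathscr L(L^r,L^2)$ is globally $\theta$-Hölder continuous.*

*The constants do not depend on $f$. On a rectangle the two conditions read $\theta<\theta_1$ and $\theta<\theta_2$.*

*Proof.* Let $2\le q\le r$ with $q<q_\Omega$, and let $\alpha,\tilde\alpha\in L^r_+$ have solutions $\mathbf p,\tilde{\mathbf p}$. The difference $\mathbf p-\tilde{\mathbf p}$ solves (2.3) with $\varphi=0$, $1\le\rho_i\le\kappa^2$ and $|\mathbf e|\le C|\alpha-\tilde\alpha|$. Put $\mathbf s=\mathbf p'(\alpha)\omega$ and $\tilde{\mathbf s}=\mathbf p'(\tilde\alpha)\omega$. By (2.7),

$$|\mathbf p-\tilde{\mathbf p}|_{L^q}\le C|\alpha-\tilde\alpha|_{L^q},\qquad|\tilde{\mathbf s}|_{L^q}\le C|\omega|_{L^q}.$$

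Next, $\mathbf s-\tilde{\mathbf s}$ solves (2.3) with $\varphi=0$ and $\rho=\Phi_t(\mathbf p,\alpha)$. As $\nabla\Phi$ is bounded and Lipschitz, the source $\mathbf e\in L^2$ of this system satisfies

$$|\mathbf e|\le C(|\mathbf p-\tilde{\mathbf p}|+|\alpha-\tilde\alpha|)^\theta(|\tilde{\mathbf s}|+|\omega|).$$

Hence $|\mathbf e|_{L^{q/(1+\theta)}}\le C|\alpha-\tilde\alpha|_{L^r}^\theta|\omega|_{L^r}$. In case (i), choose $q$ with $q/(1+\theta)\ge2$ and use (2.4). In case (ii), choose $q$ and $\bar q\in[2,q_\Omega)$ with $q/(1+\theta)\ge\bar q'$, and use (2.8) with exponent $\bar q$. ∎

**Remark 3.1.** For $\beta>0$ the linearized problem is coercive on $H_0^1(\Omega)^2$. If $2<r<\infty$, then $H^1_0\hookrightarrow L^r$ and $L^{r/2}\hookrightarrow H^{-1}$. The same argument with $\theta=1$ then shows that $\mathbf p'$ is Lipschitz on $L^r$, for all $\gamma\ge0$ and $\epsilon>0$.

## 4. Optimality of the exponents.

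If $K^*f$ is a multiple of $B1$, then $\mathbf p(\alpha)=0$ for every $\alpha$. For denoising this is the case of a constant image. In all other cases the exponents (1.1) cannot be exceeded, even locally.

**Theorem 4.1.** *Let $\gamma>0$, $2\le r<\infty$ and $0<\theta\le1$, and suppose that $K^*f$ is not a multiple of $B1$. Let $\mathcal U$ be a non-empty relatively open subset of $L^r_+$.*

(i) *If $\mathbf p':\mathcal U\to\mathscr L(L^r,L^2(\Omega)^2)$ is $\theta$-Hölder continuous, then $\theta\le\theta_1$.*

(ii) *If $\operatorname{div}\mathbf p':\mathcal U\to\mathscr L(L^r,L^2(\Omega))$ is $\theta$-Hölder continuous, then $\theta\le\theta_2$.*

Two lemmas prepare the proof. We call the points $(p_1,p_2,g_1,g_2)\in\mathbb R^4$ *states*. Let $V_1$ be the plane of states with $p_1=g_2=0$, and $V_2$ the plane with $p_2=g_1=0$. The plane $V_i$ contains the jumps that are possible across a line $x_i=\text{const}$. The first lemma is the usual lamination argument, adapted to $\mathcal Z_0$.

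**Lemma 4.2.** *Let $F\subset\Omega$ be measurable, $0<\lambda<1$, $i\in\{1,2\}$, and $F_n:=\{x\in F:\ nx_i\in[0,\lambda)+\mathbb Z\}$. Then $\int_{F_n}\varphi\to\lambda\int_F\varphi$ for all $\varphi\in L^1(\Omega)$. Moreover, for each $d\in L^2(\Omega;V_i)$ there are $\hat z_n=(\hat{\mathbf p}_n,\hat{\mathbf g}_n)\in\mathcal Z_0$ with*

$$|(1_{F_n}-\lambda1_F)d-\hat z_n|_{L^2}+|\operatorname{div}\hat{\mathbf p}_n|_{L^2}\to0.$$

*Proof.* The first assertion is the Riemann–Lebesgue lemma. For the second, let $i=2$; the other case is symmetric. Let $\sigma$ be a periodic primitive of $1_{[0,\lambda)+\mathbb Z}-\lambda$. We have to approximate $\sigma'(nx_2)1_Fd$. By a diagonal argument we may replace $1_Fd$ by $(d_1,0,0,d_2)$ with $d_1,d_2\in C_c^\infty(\Omega)$. Put

$$\psi_n=n^{-1}\sigma(nx_2)d_1,\qquad w_n=\gamma n^{-1}\sigma(nx_2)d_2+c_n.$$

As $(B1,1)>0$, we can choose constants $c_n\to0$ with $(Bw_n,1)=0$. Let $\phi_n$ be the Neumann potential of $Bw_n$. Then $\hat{\mathbf p}_n=(\partial_2\psi_n,-\partial_1\psi_n)+\nabla\phi_n$ and $\hat{\mathbf g}_n=\nabla w_n/\gamma$ have the required properties. ∎

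The lemma is applied as follows. Suppose that $z=\lambda z'+(1-\lambda)z''$ on $F$ and that $d=z'-z''$ takes values in $V_i$. Then $z+(1_{F_n}-\lambda1_F)d$ equals $z'$ on $F_n$ and $z''$ on $F\setminus F_n$.

The second lemma provides a set on which only one component of the constraint is active.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, the following holds after possibly exchanging the coordinates and replacing $f$ by $-f$. For every $M>0$ there are $\bar\alpha\in\mathcal U$ and a set $E$ of positive measure on which $z(\bar\alpha)=(\bar{\mathbf p},\bar{\mathbf g})$ satisfies*

$$\bar\alpha\ge|\bar p_1|+M,\qquad2\delta\le\pi(\bar p_2-\bar\alpha)\le3\delta.\tag{4.1}$$

*Proof.* Let $\Sigma\subset\mathbb R^4$ be the closure of the union of the essential ranges of $z(\alpha)$, $\alpha\in\mathcal U$. We claim that

$$z\in\Sigma,\quad a\ge0,\quad z'=(\mathbf q,\Phi(\mathbf q,a)),\quad z'-z\in V_1\cup V_2\quad\Longrightarrow\quad z'\in\Sigma.\tag{4.2}$$

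Given $\eta>0$, choose $\alpha\in\mathcal U$ and a set $F$ of positive measure on which $|z(\alpha)-z|<\eta$. Apply Lemma 4.2 with $d=z'-z$. Let $\alpha_n=a$ on $F_n$ and $\alpha_n=\alpha$ elsewhere. For small $\lambda$ and large $n$ we have $\alpha_n\in\mathcal U$.

The field $z(\alpha)+(1_{F_n}-\lambda1_F)d$ violates the law for $\alpha_n$ by at most $C(\eta+\lambda)$ on $F_n$, by at most $C\lambda$ on $F\setminus F_n$, and nowhere else. By (2.5),

$$\limsup_{n\to\infty}\frac1{|F_n|}\int_{F_n}|z(\alpha_n)-z'|^2\,\mathrm dx\le C(\eta^2+\lambda),$$

where $C$ does not depend on $\eta,\lambda,\alpha$ or $F$. This proves (4.2).

If $\mathbf g$ vanished identically for some weight, then $\mathbf p=0$ and $u$ would be constant, so that $K^*f$ would be a multiple of $B1$. Hence, after the stated symmetries, $\Sigma$ contains a state with $g_2>0$. We use two instances of (4.2).

- With $V_1$ and $a$ large, any state leads to the state $\mathbf p=\mathbf g=(p_1,g_2)$.
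- With $V_2$ and $a=0$, a state $\mathbf p=\mathbf g=(t_1,t_2)$ leads to one with $|p_1|\le|t_1|$ and $g_2=\Phi(t_2,0)$.

The function $\Phi(t,0)-t$ is positive and increasing for $t>0$. Alternating the two moves therefore gives states $\mathbf p=\mathbf g=(t_1,t_2)$ in $\Sigma$ with $t_1$ bounded and $t_2\to\infty$. A final move with $V_2$ and $a=t_2-3\delta$ gives the state with $\mathbf p=(t_1,t_2)$ and $g_2-p_2=\frac52\delta(\kappa^2-1)$. For large $t_2$, (4.1) holds wherever a solution is close enough to this state. ∎

*Proof of Theorem 4.1.* We may assume that $\mathcal U$ is the intersection of $L^r_+$ with an open ball. For all large $N$ we construct weights $\alpha^0,\alpha^1\in\mathcal U$ whose Taylor remainder

$$\mathbf r:=\mathbf p(\alpha^1)-\mathbf p(\alpha^0)-\mathbf p'(\alpha^0)\omega,\qquad\omega:=\alpha^1-\alpha^0,$$

is bounded from below. Only the pair $(p_2,g_2)$ is laminated, and we abbreviate it by $(p,g)$.

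*Step 1: Chains and their transfer matrix.* Fix a small $\lambda>0$ and let $J=2N+2$. A *chain* consists of pairs $Z_0,\dots,Z_J$ and $Y_1,\dots,Y_J$, which may depend on $x$, such that

$$Z_j=(1-\lambda)Z_{j-1}+\lambda Y_j.$$

We require $Y_j$ and $Z_{j-1}$ to have the same $p$ for odd $j$ and the same $g$ for even $j$. These are jumps in $V_2$ and $V_1$, respectively. The *phases* of the chain are $Y_1,\dots,Y_J$ and the *core* $Y_0:=Z_0$. Their volume fractions are $v_j=\lambda(1-\lambda)^{J-j}$ for $j\ge1$ and $v_0=(1-\lambda)^J$.

The phases with odd $j<2N$ will be *inactive*, that is, $|p|\le a$ and $g=p$. All other phases with $j\ge1$ will be *active*, that is, $p\ge a+\delta$. For an active phase the law $g=\Phi(p,a)$ is the affine relation

$$a=p-\frac\delta2-\frac{g-p}{\kappa^2-1}.\tag{4.3}$$

At a fixed weight, increments therefore obey $\Delta g=\Delta p$ in an inactive phase and $\Delta g=\kappa^2\Delta p$ in an active one. For $j\le2N$, the increments of $Z_j$ then arise from that of the core by applying alternately

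$$(p,g)\mapsto(p,(1-\lambda)g+\lambda p),\qquad(p,g)\mapsto((1-\lambda)p+\lambda\kappa^{-2}g,\,g).\tag{4.4}$$

Neither map increases the maximum norm. Their composition is

$$L=I+\lambda\begin{pmatrix}-1&\kappa^{-2}\\1&-1\end{pmatrix}+O(\lambda^2),\qquad D:=\det L=(1-\lambda)^2.$$

Its eigenvalues are $\mu_\pm=1-\lambda(1\mp\kappa^{-1})+O(\lambda^2)$, with eigenvectors $(1,k_\pm)$, where $k_\pm\to\pm\kappa$ as $\lambda\to0$. For small $\lambda$ we thus have $0<\mu_-<\mu_+<1$ and $k_-<0<1<k_+<\kappa^2$. Moreover,

$$\mu_+=D^{1/r_\lambda},\qquad\mu_-=D^{1-1/r_\lambda},\qquad\text{where }r_\lambda\to r_*\text{ as }\lambda\to0.\tag{4.5}$$

The linear form $\ell(p,g):=g-k_+p$ satisfies $\ell\circ L=\mu_-\ell$. Below, constants may depend on $\lambda$ but not on $N$.

*Step 2: The first chain.* Take $\bar\alpha$ and $E$ from Lemma 4.3, with $M$ to be fixed shortly. Write $b(p,g):=g-p$. On $E$, the function $\bar b:=\bar g_2-\bar p_2$ lies between $2\delta(\kappa^2-1)$ and $3\delta(\kappa^2-1)$.

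Define $t_0\in(0,\delta)$ by $1+(\kappa^2-1)t_0/\delta=k_+$, and put $b_0:=(\kappa^2-1)\pi(t_0)<\bar b$. For $x\in E$ prescribe

$$b(Y_j)=\begin{cases}b_0,&j=0,\\0,&j\text{ odd},\ j<2N,\\(\bar b-Db_0)/\lambda,&j=2,\\(2-\lambda)\bar b,&j\text{ even},\ 4\le j\le2N,\\\bar b,&j=2N+1,\,2N+2.\end{cases}$$

Then $b(Z_j)=\bar b$ for all even $j\ge2$. These values determine a chain up to adding a multiple of $(1,1)$ to all its members. We fix this multiple by requiring $Z_J=(\bar p_2,\bar g_2)$.

Give the core the weight $a_0=p-t_0$, the inactive phases the weights $a_j=p+\delta$, and the active phases the weights (4.3). Every active phase has $b\ge\bar b$, and hence $p-a_j\ge\frac52\delta$.

For even $j$ we have $b(Y_j)\ge b(Z_{j-1})$. So the $p$-component of $Z_j$ is non-increasing in $j$, and its steps are bounded. It follows that

$$\bar\alpha-C_0\le a_j\le\bar\alpha+C_0(J+1-j),\tag{4.6}$$

where $C_0$ depends only on $\kappa,\delta,\lambda$. We choose $M=C_0+2$. Then $a_j\ge|\bar p_1|+2$, so each phase, together with the unchanged pair $\bar p_1=\bar g_1$, satisfies the pointwise law in both components. By (4.6),

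$$\sum_jv_j\int_E|a_j-\bar\alpha|^r\,\mathrm dx\le C|E|.\tag{4.7}$$

We shrink $E$, once for all $N$, so that $\mathcal U$ contains all non-negative weights within distance $2(C|E|)^{1/r}$ of $\bar\alpha$.

*Step 3: The second chain.* Fix a small $\tau\in(0,\delta-t_0)$. In the core, change the weight by $\Delta a$ and the state by

$$\Delta p=\tau+\Delta a,\qquad\Delta g=\Delta p+(k_+-1)\tau+R,\qquad R:=\frac{(\kappa^2-1)\tau^2}{2\delta}.\tag{4.8}$$

The new core satisfies the nonlinear law exactly. The linearized law would give (4.8) without the term $R$. We consider two choices of $\Delta a$:

- (A) $\Delta a=0$.
- (B) $\Delta a$ is the unique value for which $\Delta g=k_-\Delta p$.

In both cases the increments are $O(\tau)$. We fix $\tau$ so that they are at most $\min(\delta,1)$ in modulus.

Keep the weights $a_1,\dots,a_{2N}$ and propagate the increment by (4.4). By the margins in Step 2, each of these phases keeps its type and satisfies the law exactly. The increment of $Z_{2N}$ is $(\xi_1,\xi_2):=L^N(\Delta p,\Delta g)$. It is $O(\mu_+^N)$ in case (A) and $O(\mu_-^N)$ in case (B).

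The last two phases serve to cancel this increment. Give $Y_{2N+1}$ and $Y_{2N+2}$ the increments

$$\Big(\xi_1,-\tfrac{1-\lambda}\lambda\xi_2\Big)\qquad\text{and}\qquad\Big(-\tfrac{1-\lambda}\lambda\xi_1,0\Big),$$

and adjust their weights according to (4.3). For large $N$ they stay active, and all weights of the new chain exceed $|\bar p_1|$. The increment of $Z_J$ is zero.

Since $r\ge2$, we have $\mu_-\le D^{1/r}$. The changes $\Delta a_j$ of the weights therefore satisfy

$$\Big(\sum_jv_j|\Delta a_j|^r\Big)^{1/r}\le\begin{cases}CD^{N/r_\lambda}&\text{in case (A)},\\CD^{N/r}&\text{in case (B)}.\end{cases}\tag{4.9}$$

*Step 4: The third chain.* This chain compensates for the term $R$. We require $g=p$ in the inactive phases, $g=\kappa^2p$ in all active phases, and $\ell(Z_0)=-R$. Then $Z_J=TL^NZ_0$, where the invertible matrix $T$ describes the last two steps.

The first of these two steps averages the slope $g/p$ with $\kappa^2$, and the second averages $p/g$ with $\kappa^{-2}$. Hence $T(1,k_+)$ is a multiple of $(1,k)$ for some $k\in[1,\kappa^2]$. Consequently, there is $c_1\ne0$, independent of $N$, such that $\ell(Z_0)=-R$ holds if and only if $Z_J$ satisfies $g-kp=c_1\mu_-^N$.

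Let $\bar\rho=\Phi_t(\bar{\mathbf p},\bar\alpha)$, except that $\bar\rho_2=k$ on $E$. By (2.3), there is a unique $W=(\boldsymbol\sigma,\mathbf h)\in\mathcal Z_0$ with

$$\mathbf h=\bar\rho\boldsymbol\sigma+(0,c_11_E).$$

It does not depend on $N$, and $\operatorname{div}\boldsymbol\sigma\ne0$. Indeed, otherwise $\mathbf h=0$ and $\sigma_2=-c_1k^{-1}1_E$, which contradicts $\int_\Omega\sigma_2=-\int_\Omega x_2\operatorname{div}\boldsymbol\sigma=0$.

Define the third chain on $E$ by $Z_J=\mu_-^N(\sigma_2,h_2)$. Its core is

$$Z_0=\frac R{k_+-k_-}(1,k_-)+\Big(\frac{\mu_-}{\mu_+}\Big)^N\chi(x)\,(1,k_+),\tag{4.10}$$

with a function $\chi\in L^2(E)$ that is independent of $N$.

*Step 5: Realization by weights.* Fix a large $N$. Apply Lemma 4.2 for $j=J,J-1,\dots,1$, simultaneously to the three chains. Start with $F=E$, assign $E_j:=F_n$ to phase $j$, and continue on $F\setminus F_n$. The set $E_0$ that remains at the end is assigned to the core. Each frequency $n$ is chosen large after the preceding ones.

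This gives a sequence of partitions of $E$ along which all errors in Lemma 4.2 tend to zero. We also arrange that $\int_{E_j}\varphi\to v_j\int_E\varphi$ for the finitely many functions $\varphi$ needed below. In this step, $o(1)$ refers to $L^2$-convergence along this sequence.

Let $z^0,z^1,z^\sharp$ be the fields obtained from $z(\bar\alpha)$, $z(\bar\alpha)$ and $\mu_-^NW$ by inserting on $E_j$ the phase $j$ of the first, second and third chain. Let $\alpha^0,\alpha^1$ be the weights of the first two chains, extended by $\bar\alpha$ outside $E$. By (4.7) and (4.9), they eventually belong to $\mathcal U$.

Up to $o(1)$, each of the differences $z^0-z(\bar\alpha)$, $z^1-z(\bar\alpha)$ and $z^\sharp-\mu_-^NW$ is an element of $\mathcal Z_0$ with divergence $o(1)$. For $i=0,1$, the field $z^i$ satisfies the law for $\alpha^i$ exactly. Hence (2.5) and (2.2) give

$$z(\alpha^i)=z^i+o(1),\qquad\operatorname{div}\mathbf p(\alpha^i)=\operatorname{div}\bar{\mathbf p}+o(1).\tag{4.11}$$

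By Steps 3 and 4, the field $z^1-z^0+z^\sharp$ satisfies the pointwise relation (3.1) for $\omega=\alpha^1-\alpha^0$ exactly, if the coefficients are evaluated at $(\mathbf p^0,\alpha^0)$. Here the terms $R$ and $-R$ cancel in the core.

By (4.11), evaluating the coefficients at $(\mathbf p(\alpha^0),\alpha^0)$ instead changes them by bounded functions that tend to zero in measure. The three fields and $\omega$ are dominated by one $L^2$ function that does not depend on the partition. The resulting residual is therefore $o(1)$. By (2.4),

$$\mathbf p'(\alpha^0)\omega=\mathbf p^1-\mathbf p^0+\mathbf p^\sharp+o(1),\qquad\operatorname{div}\mathbf p'(\alpha^0)\omega=\mu_-^N\operatorname{div}\boldsymbol\sigma+o(1).$$

Combining this with (4.11), we find

$$\mathbf r=-\mathbf p^\sharp+o(1),\qquad\operatorname{div}\mathbf r=-\mu_-^N\operatorname{div}\boldsymbol\sigma+o(1).$$

*Step 6: Comparison of the exponents.* We estimate $\mathbf p^\sharp$ on $E_0$ by (4.10), and use (4.5) and the better of the two cases in (4.9). For every large $N$, a sufficiently fine partition gives

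$$|\mathbf r|_{L^2}\ge cD^{N/2},\qquad|\operatorname{div}\mathbf r|_{L^2}\ge cD^{N(1-1/r_\lambda)},\qquad|\omega|_{L^r}\le CD^{N/\min(r,r_\lambda)},$$

with $c>0$ and $C$ independent of $N$. Since $\mathcal U$ is convex, hypothesis (i) implies $|\mathbf r|_{L^2}\le C|\omega|_{L^r}^{1+\theta}$, and hypothesis (ii) implies the same bound for $|\operatorname{div}\mathbf r|_{L^2}$. Letting $N\to\infty$, we obtain

$$1+\theta\le\tfrac12\min(r,r_\lambda)\quad\text{in case (i)},\qquad1+\theta\le\big(1-\tfrac1{r_\lambda}\big)\min(r,r_\lambda)\quad\text{in case (ii)}.$$

It remains to let $\lambda\to0$. ∎

## 5. The problem with $\gamma=0$.

Now let $\beta=\gamma=0$ and $\alpha\in L^2_+$. Solutions of $(\tilde{\mathrm D})$ exist and have a common divergence [12, section 5], so the image $u(\alpha)$ is well defined.

Let $H$ be the even function with $H(0)=0$ and $H'(s)=\pi^{-1}(\epsilon s)$ for $s>0$. Equation (2.1) says that $p_i$ is a subgradient of $s\mapsto\alpha|s|+H(s)$ at $\partial_iu$. Hence $u(\alpha)$ minimizes

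$$I_\alpha(v):=\frac12|Kv-f|^2_{L^2}+\sum_i\int_\Omega\big(\alpha|\partial_iv|+H(\partial_iv)\big)\,\mathrm dx\quad\text{over }H^1(\Omega).$$

Since $H(s)-\epsilon s^2/2$ is convex, $I_\alpha$ is strongly convex on $H^1(\Omega)$, uniformly in $\alpha$. Adding the minimality inequalities for two weights gives

$$|u(\alpha)-u(\tilde\alpha)|_{H^1}\le C|\alpha-\tilde\alpha|_{L^2}.\tag{5.1}$$

**Theorem 5.1.** *Let $\beta=\gamma=0$, $\epsilon,\delta>0$, $\Omega=(-1,1)^2$ and $K=I$. There are $f\in L^2(\Omega)$ and $\omega\in L^\infty(\Omega)$ such that*

$$\lim_{t\downarrow0}\frac{|u(1+t\omega)-u(1)|_{L^2}}t=0<\liminf_{t\downarrow0}\frac{|u(1-t\omega)-u(1)|_{L^2}}t.$$

*In particular, $\alpha\mapsto\operatorname{div}\mathbf p(\alpha)$ is not Gâteaux differentiable at $\alpha\equiv1$.*

*Proof.* *Step 1: The datum.* Denote the coordinates by $(x,y)$. Let

$$\zeta(x)=\min(1,2-2|x|),\qquad\nu(x)=(1-2|x|)^+,\qquad X(x)=\int_0^x\nu^2.$$

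Let $n(y)$ be $c|y|^{7/8}$ times a smooth non-negative cut-off function that is supported in $(-\frac14,\frac14)$ and equals one on $[-\frac18,\frac18]$. Put $d=n^2/(2\delta\epsilon)$, which belongs to $H^2(-1,1)$. Choose $c>0$ so small that $n\le\min(\delta,\frac12)$ and $\epsilon|Xd'|\le\delta/2$. With $Q(y)=(1+2\delta)\zeta(y)$ and $\epsilon Y'=\pi(Q-1)$, define

$$u=Y(y)+X(x)d(y),$$

$$p_1=1_{\{|y|<1/4\}}\zeta(x)+\nu(x)n(y),\qquad p_2=Q(y)+\epsilon X(x)d'(y).$$

Then $\mathbf p\in H_0(\operatorname{div})$ and $\epsilon\nabla u=P(\mathbf p,1)$. Thus $u=u(1)$ for the datum $f:=u-\operatorname{div}\mathbf p$.

Let $a(y)=\min(1,2-4y)$ on $(0,\frac12)$ and $a=0$ elsewhere, and set $\omega:=\zeta'(x)a(y)$.

*Step 2: The direction $\omega$.* For small $t>0$ put

$$a_t(y)=a(y)\min(1,y/t),\qquad\alpha_t=1+t\zeta'(x)a_t(y),\qquad\mathbf q_t=\mathbf p+t(-\zeta a_t',\,\zeta'a_t).$$

Then $\mathbf q_t\in H_0(\operatorname{div})$, $\operatorname{div}\mathbf q_t=\operatorname{div}\mathbf p$, and $|\alpha_t-1-t\omega|_{L^2}=O(t^{3/2})$.

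Consider $\mathbf e_t:=P(\mathbf q_t,\alpha_t)-\epsilon\nabla u$. Its second component vanishes. In the strip $0<y<t$ we have $q_{t,1}=\nu n\le\alpha_t$, so the first component equals $-\epsilon X'd=O(t^{7/4})$ there. Outside this strip it vanishes unless $\frac12<|x|<\frac12+t$, where it is $O(t^2)$. Hence $|\mathbf e_t|_{L^2}=O(t^{9/4})$.

Let $(\mathbf p_t,u_t)$ solve (2.1) for $\alpha_t$. Since $|p_{t,i}|\le\alpha_t+\delta+\epsilon|\partial_iu_t|$, the fields $\mathbf p_t$ are bounded in $L^2$ by (5.1). The monotonicity of $P(\cdot,\alpha_t)$ gives

$$|u_t-u|^2_{L^2}=-(\nabla(u_t-u),\mathbf p_t-\mathbf q_t)\le\epsilon^{-1}|\mathbf e_t|_{L^2}|\mathbf p_t-\mathbf q_t|_{L^2}=O(t^{9/4}).$$

Together with (5.1), this proves the first assertion.

*Step 3: The direction $-\omega$.* Let $\phi=X(x)\chi(y)$, where $0\le\chi\in C_c^\infty(-\frac18,\frac18)$ and $\chi(0)=1$. Put $v=u+\eta t\phi$ with $\eta\in(0,1)$.

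In $I_1(v)-I_1(u)$ the first-order terms cancel, because $(u-f,\phi)+(\mathbf p,\nabla\phi)=0$. We have $\partial_1\phi=\nu^2\chi\ge0$, and $H'$ is concave on $(0,\infty)$. The remainder belonging to $\partial_1$ is therefore at most

$$\frac{\eta^2t^2}2\int_{\{\partial_1\phi>0\}} H''(\partial_1u)(\partial_1\phi)^2=\frac{\epsilon\delta\eta^2t^2}2\int_{\{\partial_1\phi>0\}}\frac{\nu^3\chi^2}n.$$

The last integral is finite, since $7/8<1$. For small $t$ the other remainders are exactly quadratic. Thus $I_1(v)-I_1(u)\le C\eta^2t^2$.

Where $\omega\ne0$, we have $\partial_1u=\partial_1v=0$ and $\partial_2u,\partial_2v>0$. Moreover, $(\omega,\partial_2\phi)=\int\nu^2=\frac13$. For a fixed small $\eta$ we obtain

$$I_{1-t\omega}(v)-I_{1-t\omega}(u)\le(C\eta^2-\eta/3)t^2=:-c_2t^2,\qquad c_2>0.\tag{5.2}$$

Let $\tilde{\mathbf q}=(\min(p_1,1-t\omega),\,p_2-t\omega)$ where $\omega\ne0$, and $\tilde{\mathbf q}=\mathbf p$ elsewhere. Then $\tilde q_i$ is a subgradient of $s\mapsto(1-t\omega)|s|+H(s)$ at $\partial_iu$, and $|\tilde q_1-p_1|_{L^2}=O(t^{3/2})$. The quotients $w_t:=(u(1-t\omega)-u)/t$ are bounded in $H^1(\Omega)$ by (5.1). By (5.2), minimality and convexity,

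$$-c_2t^2\ge I_{1-t\omega}(u+tw_t)-I_{1-t\omega}(u)\ge t(\tilde{\mathbf q}-\mathbf p,\nabla w_t)=-t^2(\omega,\partial_2w_t)+O(t^{5/2}).$$

Hence $\liminf_{t\downarrow0}(\omega,\partial_2w_t)\ge c_2$. If a subsequence of $w_t$ tended to zero in $L^2$, it would tend to zero weakly in $H^1$, which is a contradiction. ∎

By (5.1), the bounded directions in which the two-sided derivative exists form a relatively closed set for the $L^2$-norm. Differentiability therefore also fails in some direction from $C_c^\infty(\Omega)$.

## 6. Conclusion.

In the plane and for $\delta>0$, the image obtained from $(\tilde{\mathrm D})$ depends differentiably on the weight, for all domains and data, exactly when $\beta+\gamma>0$. The vector Laplacian is thus not needed for a first derivative. Its effect is to make that derivative Lipschitz continuous on $L^r$ for $r>2$. Without it, for every non-trivial datum, the Hölder exponent of the derivative is at most $2/(\kappa-1)$, which behaves like $2\sqrt{\gamma\epsilon}$ for small parameters.

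Three questions are not decided here. The first is whether the endpoint exponents $\theta_1$ and $\theta_2$ are attained. The second is the exact exponent on a general Lipschitz domain, where the boundary may lower it. The third concerns the $H^1$-norm used for the weights in the bilevel problem of [12]. The construction in section 4 gives no $H^1$-bound on the weights, so it does not exclude better regularity on bounded subsets of $H^1(\Omega)$.
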